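# Dissipative symplectic integrators preserve accelerated rates for all time

Claude

*Autonomous unpublished manuscript*

**Abstract.** França, Jordan and Vidal proposed that presymplectic integrators inherit the convergence rates of dissipative Hamiltonian systems. Their theorem holds on a finite time interval and requires strong damping, which excludes the differential equation of Nesterov's method. We prove a rate-matching theorem with neither restriction. Every presymplectic partitioned Runge–Kutta method of order $r$, run with a small fixed step $h$, satisfies the Lyapunov inequalities of Nesterov's equation for all time, with an additive error $O(h^r)$. For smooth coercive convex objectives and damping $\alpha/t$, it therefore reproduces the continuous bound, with the same exponent and the same constant up to $O(h^r)$. This holds for every $\alpha>0$, including the critical value $\alpha=3$. At nondegenerate minima we also obtain two-sided estimates and a sharp bound on the error in the objective. The main tool is a shadow Hamiltonian whose conservation error vanishes to any prescribed order in the vector field. Its construction needs neither analyticity nor isolated equilibria.

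## 1 Introduction

Accelerated optimization methods are often studied through damped mechanical systems [2, 3]. The basic example is Nesterov's equation,
$$\ddot q+\frac{\alpha}{t}\dot q+\nabla f(q)=0 .$$
For convex $f$, short Lyapunov arguments give the rate $t^{-2}$ when $\alpha\ge3$ [2] and $t^{-2\alpha/3}$ when $\alpha<3$ [4]. Faster rates hold at flat minima [5]. The equation comes from a time-dependent Hamiltonian, which suggests discretizing it symplectically [6]. This leads to the question:

> *Does a structure-preserving integrator with a fixed step size obey the continuous-time bound forever?*

França, Jordan and Vidal [1] studied *presymplectic integrators* for Hamiltonians $e^{-\eta_1(t)}T+e^{\eta_2(t)}f$. Their main result [1, Theorem 2.1] states that a method of order $r$ satisfies
$$f(q_\ell)-f(q(t_\ell))=O\big(h^re^{-\eta_2(t_\ell)}\big)\tag{1.1}$$
for times exponentially long in $1/h$. It assumes that the step is $(1+hL)$-Lipschitz and that $e^{Lt-\eta_1(t)}$ is bounded. The second assumption fails for Nesterov's equation, as noted in [1, Section 5.1]. The first is also restrictive: for the presymplectic Euler method, $\partial p_{\ell+1}/\partial q_\ell=-he^{\eta_2(t_\ell)}\nabla^2f$ is unbounded in time. We shall see that (1.1) itself fails for the leapfrog method on a damped harmonic oscillator, at times of order $h^{-2}$.

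Backward error analysis [7, 8] has been applied to damped systems in other ways as well. Modin and Söderlind [9] treated Rayleigh damping. Muehlebach and Jordan [10] obtained rates, up to constants, at nondegenerate minima. For analytic objectives they also bounded the change of a modified energy in one step by an exponentially small multiple of the squared vector field. Orvieto [11] made this approach quantitative for the heavy-ball method on strongly convex functions. These energy estimates need the damping to dominate a quantity like $e^{-c/h}$, and a vanishing damping eventually fails to do so.

For convex objectives, Zhang, Mokhtari, Sra and Jadbabaie [12] proved the rate $N^{-2r/(r+1)}$ for Runge–Kutta methods whose step shrinks with the number $N$ of iterations. Shi, Du, Su and Jordan [13] obtained acceleration from a symplectic Euler scheme for a different equation, which has Hessian-driven damping.

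We answer the question affirmatively for all symplectic partitioned Runge–Kutta methods, explicit or implicit, with weights of either sign. There are two obstacles. The first is the drift of the shadow Hamiltonian. We make it proportional to an arbitrarily high power of the vector field, so that it is summable along any polynomially convergent trajectory. The second is that for $\alpha\le3$ the Lyapunov inequality has no spare multiple of the energy with which to absorb errors. We show that the errors which cannot be absorbed telescope.

Section 2 states the results. Section 3 constructs the shadow Hamiltonian, and Section 4 analyzes one damped step. Section 5 proves the main theorem. Section 6 treats nondegenerate minima, and Section 7 shows that the objective error found there is sharp. Section 8 describes what remains open.

## 2 Overview of the results

Let $E(q,v)=T(q,v)+f(q)$ be smooth on $\mathbb R^{2n}$, with $T(q,0)=0$ and $\partial_vT(q,0)=0$. Consider $H(t,q,p)=e^{\eta(t)}E(q,e^{-\eta(t)}p)$, which belongs to the family of [1] with $\eta_1=\eta_2=\eta$. In the variables $z=(q,v)$, $v=e^{-\eta}p$, Hamilton's equations are
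$$\dot q=\partial_vE,\qquad \dot v=-\partial_qE-\gamma(t)v,\qquad \gamma\equiv\dot\eta,\qquad t\ge t_0>0.\tag{2.1}$$

Fix a partitioned Runge–Kutta method $(a_{ij},\hat a_{ij},b_i)$ that has order $r\ge1$ on general partitioned systems and is symplectic:
$$b_i\hat a_{ij}+b_ja_{ji}=b_ib_j .\tag{2.2}$$
As in [1], the associated *presymplectic integrator* applies this method to $H$ with $t$ treated as a position. Put $\theta(s)=\eta(t+s)-\eta(t)$, $c_i=\sum_ja_{ij}$ and $\theta_i=\theta(c_ih)$. The step $\Phi:z\mapsto z^+$ from time $t$ is
$$\begin{aligned}Q_i&=q+h\textstyle\sum_ja_{ij}W_j,& e^{\theta_i}V_i&=v-h\textstyle\sum_j\hat a_{ij}e^{\theta_j}F_j,\\ q^+&=q+h\textstyle\sum_jb_jW_j,& e^{\theta(h)}v^+&=v-h\textstyle\sum_jb_je^{\theta_j}F_j,\end{aligned}\tag{2.3}$$
where $W_j=\partial_vE(Q_j,V_j)$ and $F_j=\partial_qE(Q_j,V_j)$. For implicit methods we take the solution close to $z$. This class contains the Euler, leapfrog and Suzuki–Yoshida schemes of [1, Appendix C], as well as the Gauss methods. We write $t_\ell=t_0+\ell h$. The iterates $z_\ell$ and the exact solution $z(t)$ both start at $z_0$.

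The letters $c,C$ denote positive constants independent of $h$ and of time. Throughout, $\gamma$ is smooth, and for some $s_0>0$ and some nonincreasing integrable function $\sigma$,
$$\gamma(t)\ge c/t,\qquad |\gamma^{(k)}(t+s)|\le\sigma(t)\quad(1\le k\le r+1,\ |s|\le s_0).\tag{2.4}$$
In particular, $\gamma$ has a finite limit $\gamma_\infty$.

For the main theorem, take $T=\frac12|v|^2$, and let $f$ be coercive with $\min f=f(0)=0$. The minimizer need not be unique. Assume that for some $\beta>0$ and $\nu\in(0,\frac12]$,
$$g\equiv q\cdot\nabla f-\beta f\ge0,\qquad |\nabla f|^2\le C(g+f^{1+\nu})\ \text{ on each bounded set}.\tag{2.5}$$
Every convex $f$ satisfies this with $\beta=1$ (Section 5.1). We call
$$\mathcal V(t,z)=w(t)E+w_1(t)\,q\cdot v+\tfrac12w_2(t)|q|^2$$
an *admissible Lyapunov function* if the following hold.

- **(L1)** $|\dot w|+|w_1|\le C\gamma w$, $\ |\ddot w|+|\dot w_1|+|w_2|\le C\gamma^2w$, $\ w\ge ct^{c}$, and $\int^\infty\gamma w^{-\nu}dt<\infty$.
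- **(L2)** $\dot{\mathcal V}\le-c\gamma wg$ along every solution of (2.1).
- **(L3)** $\mathcal W\equiv w(E+\gamma^2|q|^2)$ is bounded on each set $\{(t,z):\mathcal V\le M\}$.

These conditions concern only the continuous system.

**Theorem 2.1.** *Assume (2.5), $\sigma\le C\gamma^2$ and $\int^\infty\gamma^2dt<\infty$. Let $\mathcal V$ be admissible, and put $\mathcal V_0=\mathcal V(t_0,z_0)$. There are $h_0,C>0$ such that, for all $h\le h_0$ and all $\ell\ge0$,*
$$\mathcal V(t_\ell,z_\ell)\le\mathcal V_0+Ch^r,\qquad E(z_\ell)\le C/w(t_\ell).$$
*In particular, if $\mathcal V\ge wf$, then*
$$\underbrace{f(q_\ell)-\min f}_{\text{discrete gap}}\ \le\ \underbrace{\mathcal V_0/w(t_\ell)}_{\text{continuous bound}}+\underbrace{Ch^r/w(t_\ell)}_{\text{discretization error}} .$$

**Corollary 2.2.** *Let $\gamma=\alpha/t$, and let $h$ be sufficiently small.*

*(a) Suppose $f$ is convex and coercive, and $\alpha>0$. Put $a=\min(2,2\alpha/3)$. The flow satisfies $f(q(t))\le\mathcal V_0t^{-a}$ with $\mathcal V$ given by (5.4), and*
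$$f(q_\ell)\le(\mathcal V_0+Ch^r)\,t_\ell^{-a}\qquad\text{for all }\ell\ge0 .$$

*(b) Suppose $q\cdot\nabla f\ge\beta f$ and $f\ge c|q|^\beta$ with $\beta>2$, and $\alpha\ge(\beta+2)/(\beta-2)$. Then $f(q_\ell)\le Ct_\ell^{-2\beta/(\beta-2)}$ for all $\ell\ge0$.*

Thus, for $\alpha\ge3$, every explicit method in the class reaches accuracy $\epsilon$ on a smooth coercive convex function in $O(\epsilon^{-1/2})$ gradient evaluations. The step size does not depend on $\epsilon$.

Our second theorem compares the two trajectories themselves, as (1.1) does. It allows a general kinetic energy, a nonconvex objective and constant damping.

**Theorem 2.3.** *Let $0$ be a critical point of $f$ with $f(0)=0$. Suppose that $\nabla^2f(0)$ and $\partial_v^2T(0,0)$ are positive definite, and let $\lambda_{\min}$ be the least eigenvalue of their product. Assume $\gamma_\infty<2\sqrt{\lambda_{\min}}$, $z_0\ne0$ and $z(t)\to0$. Then the following hold for all sufficiently small $h$.*

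*(i) Beyond a time independent of $h$, both $E(z_\ell)$ and $E(z(t_\ell))$ lie between $ce^{-\eta(t_\ell)}$ and $Ce^{-\eta(t_\ell)}$. If $\gamma_\infty=0$, then*
$$\sup_\ell\, e^{\eta(t_\ell)}|E(z_\ell)-E(z(t_\ell))|\to0\quad\text{as }h\to0.$$

*(ii) If $\int^\infty e^{-\eta/2}dt<\infty$, then for all $\ell$,*
$$|f(q_\ell)-f(q(t_\ell))|\le C\min(1,h^rt_\ell)\,e^{-\eta(t_\ell)} .$$

*(iii) If $\gamma=\alpha/t$ with $\alpha>2$, then for all $\ell$,*
$$|E(z_\ell)-E(z(t_\ell))|\le Ch^re^{-\eta(t_\ell)} .$$

Part (iii) gives the error term of (1.1) for the energy, for all time. Equivalently, the error in $H$ stays $O(h^r)$ forever. For the objective alone, the factor $\min(1,h^rt_\ell)$ in (ii) cannot be improved in general (Section 7).

## 3 Conservative systems and a shadow Hamiltonian

### 3.1 Tilting the objective

For $\mu\in\mathbb R^n$ put $f_\mu(q)=f(q)-\mu\cdot q$ and $E_\mu=T+f_\mu$. We apply the integrator to all the $E_\mu$ at once, so that it acts on triples $(q,v,\mu)$ and fixes $\mu$. On this space we use the coordinates
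$$(q,\xi),\qquad \xi=(v,y),\qquad y=\nabla f(q)-\mu .$$
The original system is the slice $\mu=0$. The benefit of tilting is that *every point with $\xi=0$ is an equilibrium*. In particular $Q_i-q$, $V_i$, $W_i$ and $F_i$ vanish there.

All estimates below are on fixed bounded sets. Let $\varphi$ be the exact flow over one step. The local error of a function $u$ is
$$\delta u=u\circ\Phi-u\circ\varphi .$$
We regard $\theta$ as a parameter in a bounded subset of $C^{r+1}$, with $\theta(0)=0$. By the implicit function theorem, the stages are $C^{r+1}$ in $h$ and smooth in $(q,\xi,\theta)$, with bounded mixed derivatives. The same is true of the exact flow.

Since the method has order $r$, Taylor's formula in $h$ gives $\delta u=O(h^{r+1})$ for smooth $u$, *together with its derivatives in $(q,\xi,\theta)$*. Adjoining one equation to the system gives the same bound for the error of the quadrature with weights $b_j$ along the stages. By (2.4), $\theta(s)=\gamma(t)s+O(\sigma(t))$ in $C^{r+1}$. We use these facts without further comment.

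### 3.2 Conservation to high order in the vector field

**Theorem 3.1.** *Let $\theta=0$ and $m\ge2$, and fix a bounded set of points $(q,\xi)$. For all sufficiently small $h$ there is a function*
$$R(q,\xi)=\sum_{j=2}^mR_j(q)[\xi,\dots,\xi],\qquad\|R_j\|_{C^{m+2}}\le C,$$
*such that $\tilde E=E_\mu+h^rR$ satisfies*
$$|\tilde E\circ\Phi-\tilde E|\le Ch^{r+1}|\xi|^{m+1}.$$

The proof combines tilting with two known ideas. One is to interpolate a map by a formal vector field at a fixed point [16]. The other is to recover the shadow Hamiltonian from the discrete action, as Skeel and Hardy do [15].

*Proof.* **Step 1: a space of jets.** Let $B$ be a closed ball containing the relevant positions in its interior, and let $N=2m+2$. Let $\mathcal J$ be the algebra of polynomials $u=\sum_{j=0}^mu_j(q)[\xi,\dots,\xi]$, with products truncated at degree $m$ and norm $\sum_j\|u_j\|_{C^{N-j}(B)}$. A smooth function defines an element of $\mathcal J$ by Taylor expansion in $\xi$.

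Since $\Phi$ fixes $\{\xi=0\}$ pointwise, composition with $\Phi$ induces an algebra homomorphism $U$ of $\mathcal J$. The degree-$k$ coefficient of $Uu$ is a finite sum of derivatives $D^iu_j(q)$ with $i+j\le k$, contracted with Taylor coefficients of $\Phi$. Each such derivative lies in $C^{N-k}$. Hence $U$ is bounded, and it depends polynomially on these Taylor coefficients.

In the same way, the Hamiltonian vector field induces a bounded operator $X$, and the exact flow induces $U_0=e^{hX}$. It follows that
$$\|U-1\|\le Ch,\qquad\|U-U_0\|\le Ch^{r+1}.\tag{3.1}$$
Take $h$ so small that $\|U-1\|\le\frac14$, and define
$$\Gamma=\sum_{k\ge0}\frac{(1-U)^k}{k+1},\qquad\Lambda=(U-1)\Gamma=\log U .$$

**Step 2: the chain rule.** We claim that for every smooth $u$,
$$\Lambda u=\partial_qu\cdot\Lambda q+\partial_\xi u\cdot\Lambda\xi\quad\text{in }\mathcal J.\tag{3.2}$$
Fix $q_*\in B$, and pass to the quotient of $\mathcal J$ consisting of Taylor polynomials of total degree at most $m$ at the fixed point $(q_*,0)$. On this finite-dimensional algebra, $U$ acts with spectrum within $\frac14$ of $1$.

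Let $\pi$ denote multiplication. Then $U\pi=\pi(U\otimes U)$, and so
$$\Lambda\pi=\pi\log(U\otimes U)=\pi(\Lambda\otimes1+1\otimes\Lambda).$$
Thus $\Lambda$ is a derivation of the quotient. It also preserves the maximal ideal, so (3.2) holds in the quotient. Since $q_*$ is arbitrary, it holds in $\mathcal J$.

**Step 3: an invariant.** Consider the discrete action
$$S=h\sum_ib_i\big(V_i\cdot W_i-E_\mu(Q_i,V_i)\big).$$
Its differential is $h\sum_ib_i(V_i\cdot dW_i-F_i\cdot dQ_i+Q_i\cdot d\mu)$. Substituting (2.3) and using (2.2) gives the usual generating-function identity [8], here with a parameter:
$$dS=v^+\cdot dq^+-v\cdot dq+h\textstyle\sum_ib_iQ_i\cdot d\mu .$$
Since $U\mu=\mu$, we have $\Lambda\mu=0$. Therefore (3.2) gives
$$\Lambda S=v^+\cdot\Lambda q^+-v\cdot\Lambda q=(U-1)(v\cdot\Lambda q).$$
Consequently $K\equiv v\cdot\Lambda q-\Gamma S$ satisfies $UK=K$.

**Step 4: comparison with the energy.** Repeat the construction for the exact flow, marking its objects with a subscript $0$. With $\mathcal L=v\cdot\partial_vE-E_\mu$, we have $S_0=\int_0^he^{sX}\mathcal L\,ds$, $\ \Lambda_0=hX$ and $\Gamma_0S_0=h\mathcal L$. Hence $K_0=hE_\mu$.

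By (3.1) and $S-S_0=O(h^{r+1})$, the element $R=h^{-r-1}(K-hE_\mu)$ is bounded in $\mathcal J$. Moreover,
$$h^{r+1}R=v\cdot\Gamma(q^+-q)-\Gamma(S+hf_\mu)+h(\Gamma-1)f_\mu-hT .\tag{3.3}$$
Because $f_\mu(x)-f_\mu(q)=y\cdot(x-q)+O(|x-q|^2)$, both $S+hf_\mu$ and $(U-1)f_\mu$ vanish to second order in $\xi$. The operator $U$ preserves orders of vanishing. Thus $R$ has no terms of degree $0$ or $1$.

Finally,
$$\tilde E\circ\Phi-\tilde E=\delta E_\mu+h^r(R\circ\Phi-R)$$
is $O(h^{r+1})$ in $C^{m+1}$. Its Taylor polynomial of degree $m$ in $\xi$ is $(UK-K)/h=0$. Taylor's formula completes the proof. ∎

### 3.3 The quadratic part

Write $A=\nabla^2f(q)$ and $L=1+\sup_B\|A\|$. The letter $\psi$ will denote real power series that may depend on $h$ and are uniformly bounded on the complex disc $|\lambda|<2L$. Then $\psi(A)$ is symmetric, bounded and Lipschitz in $q$. A *null form* is an expression
$$v\cdot\psi_1(A)Av+v\cdot\psi_2(A)y+y\cdot\psi_3(A)y .$$
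The factor $A$ in the first term is essential.

Call a quadratic form in $\xi$ *universal* if it equals
$$v\cdot\chi_1(h,A)v+v\cdot\chi_2(h,A)y+y\cdot\chi_3(h,A)y,$$
where the $\chi_i$ do not depend on $f$ or $n$, and are holomorphic and bounded for small $|h|$ and $|\lambda|<2L$. By *free motion* we mean the case $T=\frac12|v|^2$, $f=0$, $y=0$.

**Lemma 3.2.** *(a) Suppose a universal form is $O(h^k)$ for each $f=\frac12\lambda q^2$ on the line, and vanishes for free motion. Then it is $h^k$ times a null form.*

*(b) At every $q$ with $\partial_v^2T(q,0)=I$, the form $R_2(q)$ is a null form.*

*Proof.* (a) The first $k$ Taylor coefficients in $h$ of each $\chi_i$ vanish for real $\lambda$, hence identically. Also $\chi_1(h,0)=0$. Dividing by $h^k$, and dividing $\chi_1$ by $\lambda$, preserves boundedness by the Schwarz lemma.

(b) To first order in $\xi$, we have $W_j=V_j$ and $F_j=y+A(Q_j-q)$. Solve (2.3) by a Neumann series. The linear parts of $Q_j-q$, $V_j$, $q^+-q$ and $\xi^+$ are then combinations of $v$ and $y$, with coefficients holomorphic in $(h,A)$.

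Hence $S+hf_\mu$ and $(U-1)f_\mu$ have universal quadratic parts. On terms of lowest degree, $U$ acts by substituting the linear part of $\xi^+$, which is $\xi+O(h|\xi|)$ also for complex $(h,\lambda)$. The series in (3.3) therefore converge to a universal form. For free motion $\Lambda q=hv$ and $S=\frac h2|v|^2$, so $K=hE$ and $R=0$. Now apply (a). ∎

The description of the linear parts also holds for the exact flow. It remains valid for constant damping $\theta(s)=\varepsilon s$, with holomorphic dependence on $\varepsilon$.

## 4 Nonconservative systems and telescoping errors

In this section the hypotheses of Theorem 2.1 are in force, and $\Phi$ is the damped step from time $t$. We set $\mu=0$ unless stated otherwise, so that $y=\nabla f(q)$.

A smooth function $u\ge0$ on $\mathbb R^n$ satisfies $|\nabla u|^2\le Cu$ on bounded sets. Thus $|\xi|^2\le CE$ and $|\nabla g|^2\le Cg$. Define
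$$\mathcal Y=|y|+|Av|+|\xi|^2+\gamma|\xi|,\qquad \mathcal M=g+|y|^2+|Av|^2+|\xi|^3+\gamma(E+\gamma^2|q|^2),$$
so that $\mathcal Y^2\le C\mathcal M$. Errors of size $\mathcal M$ will be harmless. Errors of size $|v|^2$ would not be.

### 4.1 Telescoping terms

Write $\mathsf DP=(P\circ\Phi-P)/h$ and $g^+=g(q^+)$. We say that $u$ *telescopes* if
$$u=\mathsf DP+O(\mathcal M+g^+),\qquad|P|\le C(g+|\xi|^2),$$
where the function $P(z)$ may depend on $h$ but not on $t$.

The letter $Z$ denotes vectors of the form $\psi_1(A)y+\psi_2(A)Av$. The linearized stage equations give
$$\begin{aligned}\mathsf Dq&=v+hZ_1+O(|\xi|^2+\gamma|\xi|),\\ \mathsf Dv&=-y+hA\big(\psi_3(A)v+\psi_4(A)y\big)+O(|\xi|^2+\gamma|\xi|),\\ \mathsf Dy&=A\,\mathsf Dq+O(|\xi|^2).\end{aligned}\tag{4.1}$$
In particular $\mathsf DZ$ and $\mathsf D(\psi(A)v)$ are $O(\mathcal Y)$.

Let $x(s)$ be either a stage $Q_j$ computed with step $s$, or the exact position after time $s$. For the same reason,
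$$x(s)-q=\bar c\,sv+Z(s)+O(|\xi|^2+\gamma|\xi|),\qquad Z(0)=0,\tag{4.2}$$
with $\bar c=c_j$ or $\bar c=1$ respectively. This expansion may be differentiated $r+1$ times in $s$. The main terms in (4.1) and (4.2) come from the undamped system, so they do not depend on $t$. For any smooth $u\ge0$, the chain rule also gives
$$\partial_s^ku(x(s))=O\big(u(q)+|\xi|^2\big),\qquad0\le k\le r+1.\tag{4.3}$$

**Lemma 4.1.** *Null forms telescope, and so do $\nabla^2g[v,Z]$, $\nabla^2g[v,v]$ and $\nabla g\cdot v$. Moreover,*
$$|Av|^2\le2\,\mathsf D(y\cdot Av)+C\big(|y|^2+|\xi|^3+\gamma|\xi|^2\big).\tag{4.4}$$

*Proof.* Use (4.1), the product rule $\mathsf D(u\cdot u')=\mathsf Du\cdot u'+u^+\cdot\mathsf Du'$, and the bounds $y^+=O(\mathcal Y)$ and $|\nabla g(q^+)|^2\le Cg^+$. Modulo $O(\mathcal M+g^+)$, and with $\psi=\psi(A)$, they give
$$\begin{aligned}\mathsf D(y\cdot\psi v)&\equiv v\cdot\psi Av,\\ \mathsf D(v\cdot\psi v)&\equiv-2v\cdot\psi y+2h\,v\cdot\psi\psi_3Av,\\ \mathsf D(\nabla g\cdot Z)&\equiv\nabla^2g[v,Z],\\ \mathsf D(\nabla g\cdot v)&\equiv\nabla^2g[v,v]+h\nabla^2g[v,Z_1],\\ \mathsf Dg&\equiv\nabla g\cdot v+\tfrac h2\nabla^2g[v,v]+h^2\nabla^2g[v,Z_1].\end{aligned}$$
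Reading the lines in order shows that the first term on each right side telescopes. The remaining part $y\cdot\psi y$ of a null form is $O(\mathcal M)$.

For (4.4), repeat the first computation with $\psi(A)=A$, now using $y^+=y+O(h\mathcal Y)$:
$$\mathsf D(y\cdot Av)=|Av|^2+O\big(|y|\mathcal Y+h\mathcal Y^2+|\xi|^3+\gamma|\xi|^2\big).$$
Young's inequality gives (4.4) for small $h$. ∎

### 4.2 The three local errors

**Lemma 4.2.** *Let $R$ be given by Theorem 3.1 with $m\ge3$. Then $R$ telescopes, and there are telescoping terms $u_1,u_2$ such that*
$$\delta E+h^r(R\circ\Phi-R)=h^{r+1}\big(\gamma u_1+O(|\xi|^{m+1})\big),\tag{4.5}$$
$$\delta(q\cdot v)=h^{r+1}u_2,\tag{4.6}$$
$$\gamma\,\delta(|q|^2)=O(h^{r+1}\mathcal M).\tag{4.7}$$

*Proof.* By Lemma 3.2, $R$ is a null form plus $O(|\xi|^3)$, so it telescopes.

**Energy.** On the tilted space put $\Xi=\delta E_\mu+h^r(R\circ\Phi-R)$. The function $h^{-r-1}\Xi$ is bounded in $C^4$ with respect to $(\xi,\theta)$, and vanishes to second order at $\xi=0$. Let $\Xi_\varepsilon$ be its value for $\theta(s)=\varepsilon s$. Since $\sigma\le C\gamma^2$,
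$$\Xi=\Xi_0+\gamma\,\partial_\varepsilon\Xi_\varepsilon|_{\varepsilon=0}+O(h^{r+1}\gamma^2|\xi|^2).$$
Theorem 3.1 bounds $\Xi_0$. By Section 3.3, the quadratic part of $\partial_\varepsilon\Xi_\varepsilon|_{\varepsilon=0}$ is universal. It vanishes for free motion, where $R=0$ and $v^+=e^{-\varepsilon h}v$ is exact. By Lemma 3.2 it is $h^{r+1}$ times a null form. The rest of this derivative is $O(h^{r+1}|\xi|^3)$, which proves (4.5).

**The term $q\cdot v$.** Let $q(s)$ be the exact position after time $s$, and introduce the quadrature error
$$\mathcal Q[u]=h\sum_jb_je^{\theta_j-\theta(h)}u(Q_j)-\int_0^he^{\theta(s)-\theta(h)}u(q(s))\,ds .$$
On the tilted space put
$$\Psi=\delta(q\cdot v)+\mathcal Q[u],\qquad u(x)=x\cdot\nabla f_\mu(x)-\beta\big(f_\mu(x)-f_\mu(q)\big).$$
Then $\Psi=O(h^{r+1})$ with its derivatives. By (2.3), $\Psi$ is the difference between
$$e^{-\theta(h)}(q^+-q)\cdot v-h\sum_jb_je^{\theta_j-\theta(h)}\Big[(q^+-Q_j)\cdot F_j+\beta\big(f_\mu(Q_j)-f_\mu(q)\big)\Big]$$
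and the corresponding expression for the exact flow. So $\Psi$ vanishes to second order in $\xi$. At $\theta=0$ its quadratic part is universal and vanishes for free motion. Hence $h^{-r-1}\Psi$ is a null form plus $O(|\xi|^3+\gamma|\xi|^2)$.

On the slice $\mu=0$,
$$\delta(q\cdot v)=\Psi-\mathcal Q[g]-\beta f(q)\mathcal Q[1],\qquad\mathcal Q[1]=O(h^{r+1}\gamma).$$
It remains to treat $\mathcal Q[g]$. Writing $\mathcal Q_s$ for the error with step $s$, we have
$$\mathcal Q[g]=\int_0^h\frac{(h-s)^r}{r!}\,\partial_s^{r+1}\mathcal Q_s[g]\,ds .$$
By (4.3), replacing the exponentials by $1$ changes $\partial_s^{r+1}\mathcal Q_s[g]$ by $O(\mathcal M)$. What is left is a bounded combination of the derivatives $\partial_s^kg(x(s))$ with $k\in\{r,r+1\}$.

Expand $g$ to second order at $q$ and insert (4.2). Since $k\ge1$, each such derivative is a bounded combination of $\nabla g\cdot v$, $\nabla^2g[v,v]$ and terms $\nabla^2g[v,Z]$, up to $O(\mathcal M)$. The coefficients do not depend on $t$, and averaging in $s$ preserves this form. Lemma 4.1 now gives (4.6).

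**The term $|q|^2$.** We have $\delta(|q|^2)=2q\cdot\delta q+O(h^{r+1}|\xi|^2)$ and
$$q\cdot(q^+-q)=h\sum_ib_ie^{-\theta_i}\,q\cdot v-h^2\sum_{i,j}b_i\hat a_{ij}e^{\theta_j-\theta_i}\,q\cdot\nabla f(Q_j).$$
The exact flow satisfies the same formula with integrals. As above, it suffices to bound derivatives of order $r+1$ in the step size.

The first sum contributes $O(\gamma|q||v|)$, because it is linear in $h$ when $\theta=0$. In the second, write
$$q\cdot\nabla f(x)=(g+\beta f)(x)-(x-q)\cdot\nabla f(x).$$
By (4.3) it contributes $O(g+E)$. Thus $\delta(|q|^2)=O\big(h^{r+1}(g+E+\gamma^2|q|^2)\big)$, which gives (4.7). ∎

## 5 Preserving rates for all time

*Proof of Theorem 2.1.* We argue by induction on $\ell$. Suppose $\mathcal V(t_k,z_k)\le\mathcal V_0+1$ for $k<\ell$. By (L3) and coercivity, these $z_k$ lie in a fixed bounded set and satisfy $\mathcal W\le C$. One step moves $z$ by $O(h\sqrt E)$, and it changes $\gamma$ and $w$ by bounded factors. So $\mathcal W\le C$ at $k=\ell$ as well. Since $g\le|q||\nabla f|$, we obtain
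$$|\xi|^2\le CE\le C/w,\qquad\gamma w(g+|\xi|^2)\le C\qquad(k\le\ell).\tag{5.1}$$
No constant below depends on $\ell$.

Choose $m\ge3$ with $\int^\infty w^{-(m-1)/2}dt<\infty$, which is possible by (L1). Define
$$\langle u\rangle=h\sum_{k<\ell}(\gamma wu)(t_k,z_k),\qquad\mathcal D_k=\mathcal V(t_k,z_k)-\mathcal V(t_{k+1},\varphi z_k),\qquad\mathcal D=\sum_{k<\ell}\mathcal D_k .$$
By (L2), $\mathcal D_k\ge0$. By (5.1), the bound on $\mathcal W$ and the integrability assumptions,
$$\big\langle|\xi|^3+f^{1+\nu}+\gamma(E+\gamma^2|q|^2)\big\rangle+h\sum_{k<\ell}(w|\xi|^{m+1})(t_k,z_k)\le C.\tag{5.2}$$

**Step 1: summing telescoping terms.** Call $\omega(t)$ a *weight* if $|\omega|\le C\gamma w$ and $|\dot\omega|\le C\gamma^2w$. If $|P|\le C(g+|\xi|^2)$, summation by parts gives
$$\Big|h\sum_{k<\ell}\omega(t_k)\,\mathsf DP(z_k)\Big|\le C\max_{k\le\ell}\gamma w|P|+C\langle\gamma|P|\rangle\le C(1+\langle g\rangle).$$
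By (2.5) and (5.2), $\langle|y|^2\rangle\le C(1+\langle g\rangle)$. Summing (4.4) with the weight $\gamma w$ gives the same bound for $\langle|Av|^2\rangle$. Shifting the index and using (5.1) gives it for $\langle g^+\rangle$. Therefore
$$\langle\mathcal M+g^+\rangle\le C(1+\langle g\rangle),\qquad\Big|h\sum_{k<\ell}\omega(t_k)u(t_k,z_k)\Big|\le C(1+\langle g\rangle)\tag{5.3}$$
for each weight $\omega$ and each telescoping $u$.

**Step 2: the dissipation controls $\langle g\rangle$.** Consider one step from $z_k=(q,v)$. On $[0,h]$, the nonnegative function $s\mapsto g(q+sv)$ is within $Ch^3|v|^3$ of a quadratic polynomial. All norms on quadratic polynomials are equivalent, so
$$g(q)\le\frac Ch\int_0^hg(q+sv)\,ds+C|\xi|^3 .$$
Also $\sqrt g$ is Lipschitz, and $q(s)=q+sv+O(h\mathcal Y)$ by (4.2). Hence $g(q+sv)\le2g(q(s))+Ch^2\mathcal M$.

By (L2), $\gamma w\int_0^hg(q(s))\,ds\le C\mathcal D_k$. Summing over $k$ gives
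$$\langle g\rangle\le C\mathcal D+C+Ch^2\langle\mathcal M\rangle .$$
For small $h$, (5.3) then yields $\langle g\rangle\le C(1+\mathcal D)$.

**Step 3: the shadow Lyapunov function.** Put $\tilde{\mathcal V}=\mathcal V+h^rwR$. By (5.1), $|\tilde{\mathcal V}-\mathcal V|\le Ch^r$ along the iterates. The increment of $\tilde{\mathcal V}$ in the step from $t=t_k$ is exactly
$$\begin{aligned}-\mathcal D_k&+w(t+h)\big[\delta E+h^r(R\circ\Phi-R)\big]+h^r\big[w(t+h)-w(t)\big]R\\&+w_1(t+h)\,\delta(q\cdot v)+\tfrac12w_2(t+h)\,\delta(|q|^2).\end{aligned}$$
By (L1) and $|\dot\gamma|\le C\gamma^2$, the functions $\gamma(t)w(t+h)$, $\ [w(t+h)-w(t)]/h$ and $w_1(t+h)$ are weights. The last term is $O(h^{r+1}\gamma w\mathcal M)$ by (4.7). Lemma 4.2, (5.2), (5.3) and Step 2 therefore give
$$\mathcal V(t_\ell,z_\ell)-\mathcal V_0\le-\mathcal D+Ch^r(1+\mathcal D).$$
If $Ch^r\le1$, the right side is at most $Ch^r\le1$. This closes the induction. The bound on $E$ is (5.1). ∎

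We add three remarks.

- Symplecticity enters only through Theorem 3.1. Order alone would not suffice. On $f=\frac12q^2$, the undamped explicit Euler step multiplies $E$ by $1+h^2$, which eventually overcomes any vanishing damping.
- The constants depend on the method, $\mathcal V_0$, the bounds in the hypotheses, the radius of a sublevel set, and the operator norms of finitely many derivatives of $f$ on a ball. The dimension does not otherwise enter.
- They cannot depend only on the initial distance and the Lipschitz constant of $\nabla f$. The presymplectic Euler scheme is a heavy-ball method, and Ma and Zhang [14] have ruled out such an $O(\ell^{-2})$ bound for predetermined heavy-ball schedules.

### 5.1 Nesterov's damping

The Lyapunov functions used here are those of [2, 4, 5]. We check that they are admissible.

*Proof of Corollary 2.2.* We may take $\sigma=C/t^2$. Let $w=t^a$, $w_1=\kappa t^{a-1}$ and $w_2=d\,t^{a-2}$ with $a>0$, so that (L1) holds. Direct differentiation gives
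$$t^{1-a}\dot{\mathcal V}=\Big(\frac a2+\kappa-\alpha\Big)|v|^2+(a-\kappa\beta)f-\kappa g+\big(d-\kappa(\alpha+1-a)\big)\frac{q\cdot v}t+\frac{d(a-2)}2\frac{|q|^2}{t^2}.$$

(a) Take $\beta=1$. Convexity gives $g(q)\ge\nabla f(q)\cdot x-f(x)$ for all $x$. Choosing $x=\nabla f(q)/L'$ with $L'$ large gives $g\ge|\nabla f|^2/(2L')$ on a given bounded set. This proves (2.5).

Let $a=\min(2,2\alpha/3)$, $\kappa=\alpha-a/2$ and $d=\kappa(\alpha+1-a)$. Then $a\le\kappa$ and $d>0$, so $\dot{\mathcal V}\le-\kappa t^{a-1}g$. Moreover,
$$\mathcal V=t^af+\tfrac12t^{a-2}|tv+\kappa q|^2+\tfrac12\kappa\big(1-\tfrac a2\big)t^{a-2}|q|^2 .\tag{5.4}$$
Thus $\mathcal V\ge t^af$. A bound on $\mathcal V$ bounds $|q|$ by coercivity. Since $a\le2$, it then bounds $t^{a-2}|q|^2$ and $t^a|v|^2$. This proves (L3).

(b) Since $g\ge0$, $f\ge0$ and $\beta>2$, we have $\nabla^2f(0)=0$. So $\|\nabla^2f(q)\|\le C|q|$ on bounded sets. Evaluating $f\ge0$ at $q-\nabla f(q)/(C'|q|)$, with $C'$ large, gives
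$$|\nabla f|^2\le C|q|f\le Cf^{1+1/\beta}.$$
This is (2.5) with $\nu=1/\beta$.

Let $a=2\beta/(\beta-2)$, $\kappa=2/(\beta-2)$ and $d=-\kappa(\alpha+1-a)$. Then $\alpha+1-a\ge0$, and
$$t^{1-a}\dot{\mathcal V}=-(\alpha+1-a)|v+\kappa q/t|^2-\kappa g .$$
Finally, $t^{a-2}|q|^2\le C(t^af)^{2/\beta}$. Hence $\mathcal V\ge\frac12t^aE-C(t^aE)^{2/\beta}$, which gives (L3).

In both cases Theorem 2.1 applies. ∎

## 6 Nondegenerate minima

*Proof of Theorem 2.3.* The integrator commutes with linear changes $(q,v)\mapsto(Gq,G^{-\top}v)$. We may therefore assume $\partial_v^2T(0,0)=I$ and $\nabla^2f(0)=\operatorname{diag}(\lambda_j)$.

**Step 1: the continuous system.** Put
$$\mathcal I(t,z)=e^\eta\big(E+\tfrac12\gamma\,q\cdot v-\tfrac14\dot\gamma|q|^2\big).$$
Because $\gamma_\infty^2<4\lambda_{\min}$, this is comparable to $e^\eta|z|^2$ for large $t$ and small $z$. Along (2.1),
$$\dot{\mathcal I}=e^\eta\Big[-\tfrac14(\gamma\dot\gamma+\ddot\gamma)|q|^2+O\big((\gamma+\sigma)|z|^3\big)\Big],\tag{6.1}$$
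and the remainder may be differentiated in $z$. Thus $|\frac d{dt}\log\mathcal I|\le C(\sigma+\gamma|z|)$.

Since $z(t)\to0$, we first get $\mathcal I\le Ce^{\eta/2}$, and so $|z|\le Ce^{-\eta/4}$. The function $\gamma e^{-\eta/4}$ is integrable. Hence $\mathcal I(t,z(t))$ tends to a limit $\mathcal I_\infty\in(0,\infty)$.

**Step 2: a shadow of $\mathcal I$.** By (2.4) we can choose $m\ge3$ with $\int^\infty e^{-(m-1)\eta/2}dt<\infty$. Let $R$ be given by Theorem 3.1, restricted to $\mu=0$. Fix $\varepsilon_1\in(\gamma_\infty,2\sqrt{\lambda_{\min}})$. For constant damping $\varepsilon\in[0,\varepsilon_1]$, put
$$\Omega_\varepsilon=e^{\varepsilon h}\,\delta\big(E+\tfrac\varepsilon2q\cdot v\big)+h^r\big(e^{\varepsilon h}R\circ\Phi-R\big).$$
The function $h^{-r-1}\Omega_\varepsilon$ is bounded in $C^4$ in $(\varepsilon,z)$, and vanishes to second order at $z=0$. Theorem 3.1 gives $\Omega_0=O(h^{r+1}|z|^{m+1})$. If $\Omega^{(2)}_\varepsilon$ denotes the quadratic part in $z$, then $\Omega^{(2)}_0=0$ and
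$$\Omega_\varepsilon=\Omega^{(2)}_\varepsilon+O\big(h^{r+1}(\varepsilon|z|^3+|z|^{m+1})\big).$$

Let $J_\varepsilon$ be the quadratic part of $E+\frac\varepsilon2q\cdot v+h^rR$, and let $B_\varepsilon=e^{\varepsilon h/2}D\Phi(0)$. By (6.1) with constant damping,
$$\Omega_\varepsilon^{(2)}=J_\varepsilon\circ B_\varepsilon-J_\varepsilon .$$
Both $B_\varepsilon$ and, by Lemma 3.2(b), $J_\varepsilon$ split over the planes $(q_j,v_j)$. On each plane $\det B_\varepsilon=1$, because the method is symplectic in $(q,p)$. Also
$$B_\varepsilon=I+h\begin{pmatrix}\varepsilon/2&1\\-\lambda_j&-\varepsilon/2\end{pmatrix}+O(h^2).$$

So the operator $J\mapsto(J\circ B_\varepsilon-J)/h$, acting on quadratic forms in this plane, has the eigenvalues $0$ and $\pm i\sqrt{4\lambda_j-\varepsilon^2}+O(h)$. They are uniformly separated, and the operator is bounded in $C^1$ with respect to $\varepsilon$. Its inverse on its range is therefore bounded in $C^1$ as well. Since $\Omega^{(2)}_\varepsilon$ lies in that range, there are quadratic forms $P_\varepsilon$ with
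$$h^r(P_\varepsilon\circ B_\varepsilon-P_\varepsilon)=\Omega^{(2)}_\varepsilon,\qquad P_0=0,\qquad\|\partial_\varepsilon P_\varepsilon\|\le C .$$

For large $t$, define
$$\tilde{\mathcal I}=\mathcal I+h^re^\eta(R-P_{\gamma(t)}),\qquad \mathcal G(t,z)=\mathcal I(t+h,\varphi z)-\mathcal I(t,z).$$
Freezing the damping at $\varepsilon=\gamma(t)$ changes the local errors, and the increments of the correction terms, by $O(h^{r+1}e^\eta\sigma|z|^2)$. We conclude that
$$\tilde{\mathcal I}(t+h,\Phi z)-\tilde{\mathcal I}(t,z)=\mathcal G(t,z)+O\big(h^{r+1}e^\eta(\sigma|z|^2+\gamma|z|^3+|z|^{m+1})\big).\tag{6.2}$$

**Step 3: proof of (i).** Choose $M$ such that $\mathcal I\le2\mathcal I_\infty$ implies $e^\eta|z|^2\le M$ for large $t$ and small $z$. While $e^\eta|z_k|^2\le M$, equations (6.1) and (6.2) bound each increment of $\tilde{\mathcal I}$ by
$$Ch\big(\sigma+\gamma e^{-\eta/2}+e^{-(m-1)\eta/2}\big)(t_k).$$
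The sum of these bounds over $t_k\ge t_*$ tends to zero as $t_*\to\infty$, uniformly in $h$. On $[t_0,t_*+1]$ the global error is at most $C(t_*)h^r$.

Take $t_*$ large and then $h$ small. Induction on $\ell$ gives
$$|\mathcal I(t_\ell,z_\ell)-\mathcal I_\infty|\le\epsilon(t_*)+C(t_*)h^r\le\tfrac12\mathcal I_\infty\qquad(t_\ell\ge t_*),\tag{6.3}$$
where $\epsilon(t_*)\to0$ as $t_*\to\infty$. This proves the two-sided bound. If $\gamma_\infty=0$, then $e^\eta E-\mathcal I\to0$ along both trajectories, uniformly in $h$. Letting $h\to0$ and then $t_*\to\infty$ completes (i).

**Step 4: proof of (ii).** Fix $t_*$, and let $\|z\|_t^2$ be the quadratic part of $\mathcal I(t,z)$. Consider two exact solutions of size $O(e^{-\eta/2})$. Their difference $\zeta$ solves the equation linearized at the origin, up to a term $O(e^{-\eta/2}|\zeta|)$. By (6.1), one exact step multiplies $\|\zeta\|_t$ by at most $1+Ch(\sigma+e^{-\eta/2})$.

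The product of these factors is bounded. The local error at $z_k$ is $O(h^{r+1}|z_k|)$, which is $O(h^{r+1})$ in this norm. Summing the local errors gives
$$e^{\eta(t_\ell)/2}|z_\ell-z(t_\ell)|\le C\min(1,h^rt_\ell),\tag{6.4}$$
where the bound by a constant comes from (i). Since $\nabla f(q)=O(|q|)$, part (ii) follows.

**Step 5: proof of (iii).** For $\gamma=\alpha/t$, equations (6.1) and (6.4) give
$$|\mathcal G(t_k,z_k)-\mathcal G(t_k,z(t_k))|\le Ch\big(t_k^{-3}+t_k^{-1-\alpha/2}\big)h^rt_k .$$
For $\alpha>2$ the sum over $k$ is $O(h^r)$. The remainders in (6.2) also sum to $O(h^r)$. Hence $|\mathcal I(t_\ell,z_\ell)-\mathcal I(t_\ell,z(t_\ell))|\le Ch^r$.

Finally, $\mathcal I-e^\eta E$ is $e^\eta$ times a quadratic form of size $O(1/t)$. By (6.4), its values on the two trajectories differ by $O(h^r)$. ∎

## 7 Error growth for the damped oscillator

The numerical solution oscillates at a slightly wrong frequency. The energy hardly detects this, but the objective does.

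**Proposition 7.1.** *Let $E=\frac12(q^2+v^2)$ and $z_0\ne0$. Let $\gamma$ be either a constant in $(0,2)$ or $\alpha/t$ with $\alpha>0$. For the presymplectic leapfrog method there are $c,b>0$ such that, for every $\tau>0$,*
$$\liminf_{h\to0}\ \max_{t_\ell\le\tau/h^2}e^{\eta(t_\ell)}|f(q_\ell)-f(q(t_\ell))|\ge c\,|\sin b\tau| .$$

*Proof.* The step is
$$q^+=q+\tfrac h2\big(1+e^{-\theta(h)}\big)\big(v-\tfrac h2q\big),\qquad v^+=e^{-\theta(h)}\big(v-\tfrac h2q\big)-\tfrac h2q^+ .$$
Consider a window of fixed length ending at $\tau/h^2$. We show that, as $h\to0$, the numerical and exact values of $e^{\eta/2}q$ approach sinusoids on this window, with the same nonzero amplitude and with phases differing by $b\tau$. The claim then follows from
$$\cos^2\vartheta-\cos^2(\vartheta+b\tau)=\sin(b\tau)\sin(2\vartheta+b\tau).$$

For constant $\gamma$, the exact frequency is $\omega=\sqrt{1-\gamma^2/4}$. The trace of the step matrix shows that the numerical frequency $\omega_h$ satisfies
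$$\cos h\omega_h=(1-h^2/2)\cosh(\gamma h/2).$$
So $\omega_h=\omega+bh^2+O(h^4)$ with $b=(1+\gamma^2)/(24\omega)$. Amplitudes and initial phases agree in the limit, by convergence on bounded intervals.

For $\gamma=\alpha/t$, the cubic remainder in (6.1) is absent, so $z(t)\to0$. The amplitudes then agree in the limit by (6.3). Write $(q,v)=\sqrt{2E}\,(\cos\vartheta,-\sin\vartheta)$. Along the flow, $\dot\vartheta=1-\frac\gamma2\sin2\vartheta$. Hence $\Theta=\vartheta-\frac\gamma4\cos2\vartheta$ satisfies $\dot\Theta=1+O(t^{-2})$.

Rescaling $q$ by $\sqrt{1-h^2/4}$ turns the undamped step into a rotation through $h\omega_h$, where now $\omega_h=1+h^2/24+O(h^4)$. So there is a function $\chi(\vartheta)$, bounded in $C^1$, such that $\vartheta+h^2\chi$ advances by exactly $h\omega_h$ in each undamped step. Damping changes the local error and the increment of $h^2\chi$ by $O(h^3/t)$. Therefore $\Theta+h^2\chi$ advances by $h\omega_h+O(ht^{-2}+h^3t^{-1})$ in each damped step.

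Summing from a fixed time $t_*$ gives
$$\big|\vartheta_\ell-\vartheta(t_\ell)-(\omega_h-1)t_\ell\big|\le C\big(t_*^{-1}+h^2\log t_\ell\big)+C(t_*)h^2 .$$
Letting $h\to0$ and then $t_*\to\infty$ gives the phase difference $\tau/24$. ∎

Thus the bound in Theorem 2.3(ii) is attained, and (1.1) fails in this example long before exponentially large times.

## 8 Discussion

We have shown that presymplectic Runge–Kutta methods satisfy the Lyapunov bounds of Nesterov's equation for all time with a fixed step. Neither strong damping nor a Lipschitz condition on the canonical step map is needed. A decay bound survives discretization with an error of relative size $O(h^r)$, whereas the instantaneous value of the objective need not.

Our setting is narrower than that of [1] in some respects. We work on $\mathbb R^n$ with $\eta_1=\eta_2$, and Theorem 2.1 assumes a quadratic kinetic energy and square-integrable damping. In particular, it does not cover the nonseparable Bregman Hamiltonian. We have not optimized the threshold $h_0$ or the number of derivatives used, and the latter grows as $\alpha\to0$. We also do not know whether Theorem 2.3(iii) holds for $\alpha\le2$, where the nonlinear interaction between modes is no longer integrable in time.
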